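# Near-Optimal Lower Bound for Differentially Private Multi-party Aggregation with a Random Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Shi and Song proved that $n$ parties who privately sum their bits over a sparse communication graph must incur error $\Omega(\sqrt n)$. Their theorem requires privacy against unbounded adversaries. We strengthen it to protocols that use an ideal hash function and are private only against adversaries with a fixed query budget.

Suppose the parties make $W$ hash queries in total and the adversary makes $Q\ge W$. In the client-server model we show that $(\epsilon,\delta)$-differential privacy forces error
$$\tilde\Omega\Big(n\big/\sqrt{1+n\epsilon^2+n\delta+W^2/Q}\Big)$$
whenever $\epsilon=O(1)$, $\delta$ is below a small constant, and $W^2/Q\ll n/\log^2 n$. For $n^{-1/4}\le\epsilon\le1$ and $\delta\ge 1/\mathrm{poly}(n)$, this is tight up to logarithmic factors. In particular, with $q$ queries per party, the $\sqrt n$ barrier sets in at $Q=\tilde\Theta(nq^2)$. On arbitrary sparse graphs we prove that it sets in by $Q=\tilde O(nq^3)$. The lower bounds allow any number of rounds.

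## 1 Introduction

Differential privacy [DMNS06] limits what a computation reveals about any one input. We study its distributed form, in which $n$ parties each hold a bit and want to estimate the sum without a trusted curator.

Beimel, Nissim and Omri [BNO08] proved lower bounds for protocols with few messages and few rounds. Chan, Shi and Song [CSS12] removed the restriction on rounds. Their main theorem says that if a protocol is private against coalitions of size $t$, and $m$ parties have at most $t$ neighbors each, then the error is $\Omega(\sqrt m)$ with constant probability. It assumes $\epsilon\le\ln 99$ and $\delta\le 1/(4n)$.

That theorem does not apply when the adversary's resources are bounded, and public-key techniques do achieve constant error [DKM+06, AC11]. Even a hash function helps against a sufficiently limited adversary, because the parties can obtain keys from Merkle's puzzles [Mer78].

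This paper extends the theorem of [CSS12] to the random oracle model and asks how many queries the adversary needs before the lower bound takes effect. For the client-server model we determine, up to logarithmic factors, the trade-off between the parties' work, the adversary's work and the error.

### 1.1 Informal Summary of Main Results

Write $W=nq$, so that $q$ is the average number of queries per party.

**Lower Bound for the General Setting (Corollary 2).** Suppose the communication graph has at most $n(t+1)/4$ edges. The error is $\Omega(\sqrt n)$ even if privacy is required only against coalitions of size $t$ that make $O(nq^3\log^4 n)$ queries.

**Lower Bound for the Client-Server Model (Corollary 1).** Here privacy against a server making $O(nq^2\log^2 n)$ queries already forces error $\Omega(\sqrt n)$. The bound grows with the server's budget until it reaches the error of randomized response.

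**Tightness of the Lower Bounds (Theorem 2).** Let $n^{-1/4}\le\epsilon\le1$ and $1/\mathrm{poly}(n)\le\delta\ll\epsilon^2$. Ignoring logarithmic factors, the client-server model has three regimes.

| Adversary's queries | Optimal error |
|---|---|
| $Q\ll nq^2$ | $O(1/\epsilon)$ |
| $nq^2\ll Q\ll nq^2/\epsilon^2$ | $\sqrt Q/q$ |
| $Q\gg nq^2/\epsilon^2$ | $\sqrt n/\epsilon$ |

Our protocols run on every connected graph. For general sparse graphs the threshold therefore lies between $nq^2$ and $nq^3$, up to logarithmic factors. We do not close this gap.

**Techniques.** The proof in [CSS12] uses the independence of the inputs given the transcript. An oracle destroys this independence, since two parties may query the same point. The usual remedy is an observer who finds all such points [IR89, BM09]. That can take $\Omega(W^2)$ queries, because two parties may spend the entire budget on Merkle's puzzles. This is $n$ times more than we can afford.

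We instead construct one observer who makes $Q$ queries and finds the shared points of all but $\tilde O(W^2/Q)$ parties. The resulting conditional distribution may be far from a product distribution. However, if we draw two executions from it, most parties can exchange their states between the two without changing the probability at all. This exact symmetry replaces independence. It also gives a short analysis of the observer, even when the parties divide their budget adaptively.

## 2 Related Work

Without an oracle, the client-server problem is well understood. Kairouz, Oh and Viswanath [KOV14] proved that randomized response is exactly optimal among interactive protocols on bits. Barnes, Chen and Özgür [BCO20] gave Fisher information bounds for interactive local protocols. Ghazi et al. [GKMW24] applied the bound of [CSS12] to trust graphs. All these results concern unbounded adversaries, and we claim no novelty for the oracle-free case of our theorem.

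For two parties, Haitner, Omri and Zarosim [HOZ13] carried the inner product lower bound of McGregor et al. [MMP+10] to the random oracle model. Haitner, Mazor, Silbak and Tsfadia [HMSS22] showed that sufficiently accurate private inner product implies key agreement. These works allow the adversary polynomial overhead, whereas our question is the size of the overhead for many parties.

Learning the likely queries of a protocol is an idea of Impagliazzo and Rudich [IR89]. Barak and Mahmoody [BM09] made it quantitatively optimal for two parties, and our Lemma 2 is a variant of their result. Closest to our parameters is the work of Dinur and Hasson [DH21]. They showed that $n$ parties making $q$ queries each can agree on keys secure against roughly $nq^2$ queries, and that this is optimal for key agreement. Our upper bound uses their idea. Their lower bound does not give ours, since a summation protocol need not produce a key. Exchanging parts of two independent samples is an idea from the study of the hard-core model [BS94].

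## 3 Problem Definition and Assumptions

There are $n\ge2$ parties. Party $i$ holds a bit $x_i$ and independent private coins, drawn from a finite set. One party, the *aggregator*, outputs an estimate $Y$ of $\sum_i x_i$. We write $\ell=\lceil\log_2 n\rceil$.

All parties can query a uniformly random function $H:\mathcal X\to\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are arbitrary finite sets. In every execution they make at most $W$ queries in total. The division of this budget may depend on inputs, coins and messages. All probabilities include the choice of $H$.

**Trust and Attack Model.** Parties are semi-honest. The view of a coalition consists of its members' inputs, coins, messages and oracle answers. A *$Q$-query adversary* receives this view and makes at most $Q$ further queries. Its running time is unrestricted. We assume $1\le W\le Q$ throughout.

**Communication Model.** Messages travel over the edges of a fixed graph and are seen only by the two endpoints. In the *client-server model* the graph is a star centered at the aggregator. The number of rounds may have any finite bound.

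We arrange the protocol as a fixed sequence of *steps*. In a query step, a designated party makes one query or passes. In a message step, a designated party sends a possibly empty message to a designated neighbor. In the last step the aggregator produces $Y$, which we treat as a message.

### 3.1 Preliminaries

**Definition 1 (Privacy Against Bounded Coalitions).** A protocol is *$(\epsilon,\delta)$-private against $t$ parties and $Q$ queries* if the following holds. For every coalition $T$ with $|T|\le t$, every $Q$-query adversary $\mathcal A$ given the view of $T$, all inputs $\mathbf x,\mathbf x'$ that differ at one party outside $T$, and every set $E$,
$$\Pr_{\mathbf x}[\mathcal A\in E]\le e^\epsilon\Pr_{\mathbf x'}[\mathcal A\in E]+\delta .$$

We need two standard facts. Put $\rho=\tanh(\epsilon/2)\le\epsilon/2$.

**Proposition 1.** *Let $x$ be a bit with mean $p\in[1/2,2/3]$. Suppose the conditional laws $P_0,P_1$ of a discrete variable $Z$ given $x$ satisfy $P_b(E)\le e^\epsilon P_{1-b}(E)+\delta$ for all $b$ and $E$. Then*
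$$\mathbb E\,\mathrm{Var}(x\mid Z)\ \ge\ v(p):=p(1-p)\big(1-2p(\rho^2+2\delta)\big).$$

*Proof.* Let $r=|P_1-P_0|/(P_0+P_1)$. Pointwise, $r^2\le\rho^2+2(r-\rho)^+$ and
$$(r-\rho)^+(P_0+P_1)=(1-\rho)\big[(P_1-e^\epsilon P_0)^++(P_0-e^\epsilon P_1)^+\big].$$
Hence $\sum r^2(P_0+P_1)\le2\rho^2+4\delta$, and
$$\mathrm{Var}(\mathbb E[x\mid Z])=p^2(1-p)^2\sum\frac{(P_1-P_0)^2}{pP_1+(1-p)P_0}\le p^2(1-p)(2\rho^2+4\delta).$$
Subtract this from $\mathrm{Var}(x)=p(1-p)$. □

The second fact is a form of Garsia's lemma [Gar73].

**Proposition 2.** *Let $0=X_{-1}\le X_0\le X_1\le\cdots$ be adapted to a filtration $(\mathcal F_j)$, and let $b>0$. If $\mathbb E[X_\infty-X_{j-1}\mid\mathcal F_j]\le b$ for all $j\ge0$, then $\Pr[X_\infty>2\ell b]\le1/n$.*

*Proof.* For $y\ge0$, stop at the first $j$ with $X_j>y$. Then $X_{j-1}\le y$, so Markov's inequality gives $\Pr[X_\infty>y+2b]\le\frac12\Pr[X_\infty>y]$. Apply this $\ell$ times. □

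**Naive Schemes.** Two schemes need no oracle. For $\epsilon\le1$, randomized response has root mean squared error $O(\sqrt n/\epsilon)$. Alternatively, each party can reveal its bit with probability $\delta$, and the aggregator can rescale. This is $(0,\delta)$-private and has error $O(\sqrt{n/\delta})$.

## 4 Lower Bound in the Random Oracle Model

We state the main theorem, derive its consequences for the two communication models, and then prove it.

**Theorem 1 (Lower Bound for Size-$t$ Coalitions with $Q$ Queries).** *For every $\epsilon_0>0$ there is $c>0$ such that the following holds. Suppose a protocol makes at most $W$ queries and is $(\epsilon,\delta)$-private against $t$ parties and $Q$ queries, where $\epsilon\le\epsilon_0$. Let $M$ be a set of $m$ parties, other than the aggregator, with at most $t$ neighbors each.*

*(a) In general, put $K=1+\ell^2\sqrt{W^3/Q}$.*

*(b) If some set of at most $t$ parties outside $M$ contains the aggregator and all neighbors of $M$, put $K=1+\ell^2W^2/Q$.*

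*In either case, if $\delta+K/m\le c$, then on some input the additive error is at least*
$$\frac{c\,m}{\sqrt{m\epsilon^2+m\delta+K}}$$
*with probability at least $c$.*

A protocol that is private in the sense of [CSS12] makes no queries and satisfies Definition 1 for every $Q$. Taking $W=1$ and $Q$ large recovers their main theorem for all sufficiently large $m$.

In the corollaries, $\epsilon\le\epsilon_0$, $\delta\le c/2$, $W=nq$, and $n$ is large. The constant $C$ depends only on $\epsilon_0$.

**Corollary 1 (Lower Bound for the Client-Server Model).** *Suppose a client-server protocol is $(\epsilon,\delta)$-private against one party and $Q\ge C\ell^2nq^2$ queries. Then on some input, with constant probability, its error is*
$$\Omega\Big(n\big/\sqrt{1+n\epsilon^2+n\delta+\ell^2W^2/Q}\Big),$$
*which is $\Omega(\sqrt n)$.*

*Proof.* Apply case (b) to the $n-1$ clients. Here $K\le1+n/C$. □

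**Corollary 2 (Lower Bound for the General Setting).** *Suppose the graph has at most $n(t+1)/4$ edges and the protocol is $(\epsilon,\delta)$-private against $t$ parties and $Q\ge C\ell^4nq^3$ queries. Then on some input the error is $\Omega(\sqrt n)$ with constant probability.*

*Proof.* At most $n/2$ parties have degree greater than $t$. Apply case (a) with $m\ge n/2-1$ and $K\le1+n/\sqrt C$. □

**Proof Overview for Theorem 1.** We choose the inputs at random and condition on the view of an observer who reads messages and queries the oracle. Lemma 1 says when a party's state can be exchanged between two executions with the same view. Lemmas 2 and 3 show that all but $O(K)$ parties can be exchanged, in expectation. Lemma 4 uses privacy to show that the observer remains uncertain about each bit. The exchanges then turn uncertainty about individual bits into uncertainty about their sum.

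**Notation.** Fix $p\in[1/2,2/3]$. Parties in $M$ receive independent bits of mean $p$, and all others receive $0$. Let $S$ be the sum. Let $R_i$ be the set of points that party $i$ queries during the entire execution, and let $R_{-i}=\bigcup_{j\ne i}R_j$. A superscript $s$ restricts these sets to queries made before step $s$. The *state* of a party consists of its input, its coins, and its queries and answers so far.

**Observers.** An *observer for $i$* is a deterministic algorithm that is shown the messages of a fixed set of steps, including every message to or from $i$. It may query $H$ between steps. It does not affect the protocol, so it can equally be run afterwards.

Let $Z_s$ be its view just before step $s$, once it has finished querying, and let $L_s$ be the set of points it has queried by then. We include a final value of $s$ after the last step. Write $Z$ and $L$ for the final view and set.

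Fix $s$ and a value of $Z_s$. Let $\sigma$ be the state of $i$ before step $s$, and let $\xi$ be the joint state of the other parties. We call $i$ and the other parties the two *sides*. Draw $(\sigma,\xi)$ and $(\sigma',\xi')$ independently, conditioned on $Z_s$. Call the two samples *separated at $i$* if every point that occurs both in one of $\sigma,\sigma'$ and in one of $\xi,\xi'$ belongs to $L_s$.

**Lemma 1 (Exchanging States).** *On pairs of samples that are separated at $i$, exchanging $\sigma$ with $\sigma'$ is a probability-preserving involution. So is exchanging $\xi$ with $\xi'$.*

*Proof.* Call a state of one side *valid* if two conditions hold. First, its oracle answers agree with those in $Z_s$. Second, when fed the other side's messages as recorded in $Z_s$, it produces its own queries and its part of the messages in $Z_s$.

If $\sigma$ and $\xi$ are valid, then by induction on the steps, their inputs and coins together with any oracle that agrees with $\sigma$, $\xi$ and $Z_s$ produce exactly this triple. Suppose in addition that all points common to $\sigma$ and $\xi$ lie in $L_s$. Then the three lists of answers are compatible, and
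$$\Pr[\sigma,\xi,Z_s]=|\mathcal Y|^{-|L_s|}\,w(\sigma)\,w(\xi).$$
Here $w$ is the probability of a state's inputs and coins, times a factor $1/|\mathcal Y|$ for each distinct point it queries outside $L_s$. For separated samples this formula applies to all four combinations of states. Both exchanges therefore preserve the product of the two probabilities, and they preserve separation. □

Define
$$a_s(z)=\Pr[z\in R_i\mid Z_s],\qquad b_s(z)=\Pr[z\in R_{-i}\mid Z_s].$$
Let $a^*(z)$ and $b^*(z)$ be their maxima over those $s$ for which $z\notin L_s$, or $0$ if there is no such $s$. The *load* of $i$ is the random variable
$$\Lambda_i=\sum_{z\in R_i}b^*(z)+\sum_{z\in R_{-i}}a^*(z).$$
The following technical lemma is proved in Section 4.1.

**Lemma 2 (Small Load Implies Separation).** *For any observer for $i$, draw $Z$ and then two independent complete executions conditioned on $Z$. They fail to be separated at $i$ with probability at most $61\,\mathbb E\Lambda_i$.*

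Let $\pi$ consist of $Y$ and all messages with an endpoint in $M$. An observer that is shown $\pi$ is an observer for every $i\in M$.

**Lemma 3 (One Observer for All Parties).** *For every integer $Q_1\ge1$ there is an observer that is shown $\pi$, makes more than $Q_1$ queries with probability at most $1/n$, and always satisfies*
$$\sum_{i\in M}\Lambda_i\le16\ell^2W^2/Q_1 .$$

*Proof.* Let $\mathcal F_j$ be generated by the first $j$ items, messages or oracle answers, that the observer receives. For $i\in[n]$ put
$$\mu_{i,j}(z)=\Pr[z\in R_i\mid\mathcal F_j],\qquad \bar\mu_{i,j}(z)=\max_{j'\le j}\mu_{i,j'}(z).$$
Let $\tau=4\ell^2W/Q_1$. As long as some unqueried $z$ has $\sum_i\bar\mu_{i,j}(z)>2\tau$, the observer queries the first such $z$.

For every $i\in M$ and every $z$, the corresponding $b^*(z)$ is at most $2\tau$. For fixed $z$, the values $a^*(z)$ sum over $i\in M$ to at most $2\tau$, as one sees by taking the last $s$ with $z\notin L_s$. Hence $\sum_{i\in M}\Lambda_i\le4\tau W$, which is the stated bound.

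To count queries, let
$$X_j=\sum_{i,z}\int_{\tau/n}^{\tau}\mathbf 1[\bar\mu_{i,j}(z)>y]\,dy .$$
Each queried point contributes at least $\tau/2$ to $X_\infty$. Indeed, if some $\bar\mu_{i,j}(z)\ge\tau$, it contributes at least $\tau-\tau/n$. Otherwise it contributes at least $2\tau-n\cdot\tau/n$.

Each $\mu_{i,j}(z)$ is a nonnegative martingale in $j$. By Doob's maximal inequality,
$$\mathbb E[X_\infty-X_{j-1}\mid\mathcal F_j]\le\sum_{i,z}\int_{\tau/n}^{\tau}\Pr\Big[\max_{j'\ge j}\mu_{i,j'}(z)>y\ \Big|\ \mathcal F_j\Big]dy\le\sum_{i,z}\mu_{i,j}(z)\ln n\le\ell W .$$
By Proposition 2, with probability at least $1-1/n$ the number of queries is at most $2\ell^2W/(\tau/2)=Q_1$. □

Take $Q_1=\lceil\sqrt{WQ}\rceil$ in case (a) and $Q_1=Q$ in case (b). In both cases $\ell^2W^2/Q_1\le K$. We call the resulting observer *global*. Until Section 4.1, $Z$ denotes its final view.

**Lemma 4 (The Inputs Remain Random).** $\ \sum_{i\in M}\mathbb E\,\mathrm{Var}(x_i\mid Z)\ge m\,v(p)-O(K)$.

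*Proof.* For each $i\in M$ we construct a $Q$-query adversary that uses a coalition of at most $t$ parties other than $i$. Its output $\tilde Z_i$ will be such that $(x_i,\tilde Z_i)$ is within statistical distance $\gamma_i$ of $(x_i,Z)$, where $\sum_i\gamma_i=O(K)$.

This suffices. Averaging Definition 1 over the other inputs shows that Proposition 1 applies to $\tilde Z_i$. Also, $\mathbb E\,\mathrm{Var}(x_i\mid Z)$ is the minimum of $\mathbb E(x_i-g(Z))^2$ over $[0,1]$-valued functions $g$. It is therefore at least $v(p)-\gamma_i$.

Let $G(\pi,H)$ be the view of the global observer, halted if it would exceed $Q_1$ queries or reaches a view of probability zero. Then $Z=G(\pi,H)$ except with probability $1/n$. In case (b) the given coalition knows $\pi$ and outputs $G(\pi,H)$, so $\gamma_i=1/n$ works. In case (a) the neighbors of $i$ need not know $\pi$, and they have to simulate it.

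*A local observer.* This observer is shown only the messages to and from $i$. Let $(\mathcal F_j)$ now denote its filtration, and put
$$u_i=|R_i|+W/n,\qquad U_{i,j}=\max_{j'\le j}\mathbb E[u_i\mid\mathcal F_{j'}],\qquad\tau=4\ell W/Q .$$
As long as possible, it queries the first new point $z$ with
$$\Pr[z\in R_{-i}\mid\mathcal F_j]>\tau\qquad\text{or}\qquad\Pr[z\in R_i\mid\mathcal F_j]>\tau U_{i,j}/W .$$

Since $U_{i,j}$ is nondecreasing, a point $z$ queried at time $j'\ge j$ satisfies
$$1\le\mathbb E\Big[\frac{\mathbf 1[z\in R_{-i}]}{\tau}+\frac{W\,\mathbf 1[z\in R_i]}{\tau U_{i,j}}\ \Big|\ \mathcal F_{j'}\Big].$$
The queried points are distinct. So, given $\mathcal F_j$, the expected number of queries issued at times $j'\ge j$ is at most $2W/\tau$. By Proposition 2, the local observer exceeds $4\ell W/\tau=Q$ queries with probability at most $1/n$.

Write $U_i=U_{i,\infty}$. Since $W/n\le u_i\le2W$, Doob's inequality gives
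$$\mathbb EU_i\le\mathbb Eu_i+\int_{\mathbb Eu_i}^{2W}\frac{\mathbb Eu_i}{y}\,dy\le(1+\ln 2n)\,\mathbb Eu_i .$$
As $\sum_iu_i\le2W$, we get $\sum_i\mathbb EU_i=O(\ell W)$. The load of $i$ under its local observer is at most $\tau(|R_i|+U_i)$. Define
$$\eta_i=61\,\tau\,\mathbb E[|R_i|+U_i],\qquad\theta_i=Q_1\tau\,\mathbb E[U_i]/W .$$
Using $W\le Q$, we have
$$\sum_i\eta_i=O(\ell^2W^2/Q)=O(K),\qquad\sum_i\theta_i=O(\ell^2WQ_1/Q)=O(K).$$

*The simulation.* Let $Z^{(i)}$ and $L^{(i)}$ be the final view and query set of the local observer, and let $\sigma,\xi$ be the final states of the two sides. The pair $(Z^{(i)},\xi)$ determines $\pi$. Let $\mathrm{Sim}(Z^{(i)},\xi)$ draw an oracle $\hat H$ uniformly among those agreeing with $Z^{(i)}$ and $\xi$, and output $G(\pi,\hat H)$.

We may obtain $\hat H$ from the real $H$ by resampling its values on $R_i\setminus(L^{(i)}\cup R_{-i})$. Under this coupling, $\mathrm{Sim}$ outputs $G(\pi,H)$ unless its output contains a query in $R_i\setminus L^{(i)}$. Call this event a *hit*.

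Now replace $\xi$ by a fresh sample $\xi'$ from its conditional law given $Z^{(i)}$. By Lemmas 1 and 2, the triples $(Z^{(i)},\sigma,\xi)$ and $(Z^{(i)},\sigma,\xi')$ are within statistical distance $\eta_i$. Given $Z^{(i)}$, the output of $\mathrm{Sim}(Z^{(i)},\xi')$ is independent of $\sigma$. It contains at most $Q_1$ queries, and each one outside $L^{(i)}$ lies in $R_i$ with conditional probability at most $\tau U_i/W$. So a hit has probability at most $\theta_i$ with $\xi'$, and at most $\theta_i+\eta_i$ with $\xi$.

The neighbors of $i$ run the local observer, giving up if it exceeds $Q$ queries. They sample $\xi'$ and output $\mathrm{Sim}(Z^{(i)},\xi')$, which needs no further queries to $H$. This achieves $\gamma_i=2\eta_i+\theta_i+2/n$. □

**Proof of Theorem 1.** Draw two independent executions conditioned on $Z$, with inputs $\mathbf x,\mathbf x'$ and sums $S,S'$. They have the same output $Y$. Call $i\in M$ *free* if they are separated at $i$, and let $N$ count the free parties with $x_i\ne x_i'$.

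By Lemmas 2 and 3, the expected number of parties in $M$ that are not free is $O(K)$. Since $\Pr[x_i\ne x_i']=2\,\mathbb E\,\mathrm{Var}(x_i\mid Z)$, Lemma 4 gives
$$\mathbb EN\ge2m\,v(p)-O(K).\tag{1}$$

Exchanging the two states of a free party does not change which parties are free. By Lemma 1, we may therefore exchange any subset of the free parties without changing the probability. Conditioned on the orbit of the pair under these exchanges, $S-S'$ is a constant plus a sum of $N$ independent uniform signs.

Let $V=m\epsilon^2+m\delta+K$, so $V\ge1$. We distinguish two ranges.

*The case of small $V/m$.* The orbit description gives
$$2\,\mathbb E\,\mathrm{Var}(S\mid Z)=\mathbb E(S-S')^2\ge\mathbb EN .$$
By (1),
$$\mathrm{Var}(\mathbb E[S\mid Z])=mp(1-p)-\mathbb E\,\mathrm{Var}(S\mid Z)=O(V).$$
Since $Z$ determines $Y$, every set $E$ of outputs satisfies
$$\Big|\frac{d}{dp}\Pr_p[Y\in E]\Big|=\frac{|\mathrm{Cov}_p(\mathbf 1[Y\in E],S)|}{p(1-p)}\le C_1\sqrt V$$
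for an absolute constant $C_1\ge2$. This holds for all $p\in[1/2,2/3]$. The observer depends on $p$, but it does not appear in this inequality.

Let $h=1/(3C_1\sqrt V)\le1/6$ and $E=\{y:y\ge m(1+h)/2\}$. The probabilities of $Y\in E$ at $p=1/2$ and at $p=1/2+h$ differ by at most $1/3$. For one of these two values of $p$, we thus have $|Y-mp|\ge mh/2$ with probability at least $1/3$.

Suppose $V\le m/(216C_1^2)$. Chebyshev's inequality gives
$$\Pr[|S-mp|\ge mh/4]\le4/(mh^2)\le1/6 .$$
Hence $|Y-S|\ge mh/4=\Omega(m/\sqrt V)$ with probability at least $1/6$.

*The case $V>m/(216C_1^2)$.* It now suffices to prove error $\Omega(\sqrt m)$. Take $p=1/2$ and put $c_1=(1-\tanh^2(\epsilon_0/2))/4$. If $c$ is small enough, (1) gives
$$\mathbb EN\ge\tfrac m2(1-\rho^2-2\delta)-O(K)\ge c_1m .$$
Since $N\le m$, we have $N\ge c_1m/2$ with probability at least $c_1/2$.

By the Paley–Zygmund inequality, a sum of $N$ uniform signs is at least $\sqrt N/2$ with probability at least $3/32$, and the same holds for its negative. Thus $|S-S'|\ge\sqrt{c_1m/8}$ with probability at least $3c_1/64$. On this event, $Y$ differs from one of $S,S'$ by at least half that amount. By symmetry,
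$$\Pr\big[|Y-S|\ge\sqrt{c_1m/32}\big]\ge3c_1/128 .$$

In both cases, averaging gives a fixed input on which the bound holds. □

### 4.1 Small Load Implies Separation

We prove Lemma 2. Here $Z_s$ and $L_s$ refer to an arbitrary observer for $i$. Call the execution *clean at $s$* if $R_i^s\cap R_{-i}^s\subseteq L_s$.

Say that a *collision* occurs at step $s$ if one side queries a point outside $L_s$ that it has not queried before and that the other side has. An execution that is not clean at $s$ has had a collision before $s$.

Put
$$\lambda_s=\sum_{z\in R_i^s\setminus L_s}b_s(z)+\sum_{z\in R_{-i}^s\setminus L_s}a_s(z)\ \le\ \Lambda_i .$$
Given $Z_s$ and a first sample that is clean at $s$, a union bound over the second sample gives
$$\Pr[\text{not separated at }i]\le\Pr[\text{not clean at }s\mid Z_s]+\lambda_s.\tag{2}$$

Let $s^*$ be the first $s$ with $\Pr[\text{not clean at }s\mid Z_s]>1/4$, or $\infty$ if there is none. Let $B_s$ be the event that $s<s^*$, the execution is clean at $s$, $\lambda_s\le1/4$, and a collision occurs at step $s$. This event is determined by $Z_s$ and the states before step $s$.

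Define $h_s=b_s(z)$ if at step $s$ party $i$ queries, for the first time, a point $z\notin L_s$. Define $h_s=a_s(z)$ if the other side does so, and $h_s=0$ otherwise. Then $\sum_sh_s\le\Lambda_i$. We claim that
$$\Pr[B_s]\le2\,\mathbb Eh_s.\tag{3}$$

Draw two samples given $Z_s$. By (2), with probability at least $\Pr[B_s]/2$, the first satisfies $B_s$ and the two are separated. On this event, exchange the states of the side that does not act at step $s$. By Lemma 1, this map is injective and preserves probability.

The acting side's next query depends only on its own state and $Z_s$. So, after the exchange, the acting side of the first sample is about to query a new point outside $L_s$ that the opposite side of the *second* sample has queried. The samples are independent given $Z_s$, so this event has probability at most $\mathbb Eh_s$. This proves (3).

Let $B$ be the event that some collision occurs before $s^*$. The execution is clean just before its first collision. Hence
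$$\Pr[B]\le\Pr[\Lambda_i>1/4]+\sum_s\Pr[B_s]\le6\,\mathbb E\Lambda_i .$$

The event $s^*=s$ is determined by $Z_s$. On this event, the execution fails to be clean at $s$ with conditional probability more than $1/4$, and that failure implies $B$. Therefore $\Pr[s^*<\infty]\le4\Pr[B]$.

The completed execution is thus clean except with probability $\Pr[B]+\Pr[s^*<\infty]\le30\,\mathbb E\Lambda_i$. Two complete samples fail to be separated only if one of them is not clean, or if opposite sides of different samples share a point outside $L$. The last event has probability at most $\mathbb E\Lambda_i$. The total is at most $61\,\mathbb E\Lambda_i$. □

## 5 Differentially Private Protocols against Bounded Coalitions

We show that Corollary 1 is tight up to logarithmic factors. The construction combines random sampling with known ingredients: puzzles over a common domain [Mer78, DH21], pairwise masks [AC11], and divisible geometric noise [BBGN20].

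**Theorem 2 (Protocols Against Bounded Coalitions).** *There is a constant $C$ such that the following holds. Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $\lambda=\ln(n/\delta)$. On every connected graph there are protocols that make at most $W$ queries to an oracle with $O(\log(nQ/\delta))$-bit outputs, are $(\epsilon,\delta)$-private against $n/4$ parties and $Q$ queries, and have the following root mean squared error.*

*(a) If $W^2/Q\ge Cn\lambda$, the error is $O(1/\epsilon)$.*

*(b) Otherwise, if $\epsilon\ge n^{-1/4}$, the error is $O\big(n/\sqrt{n\epsilon^2+n\delta+W^2/(Q\lambda^2)}\big)$.*

*Proof.* We prove privacy even when all messages are public, so they may be relayed along any paths. Let $k\le\min\{n,W^2/(CQ\lambda)\}$, with either $k=n$ or $k\ge C\lambda$. Put $D=4Q$ and $\beta=W/(2kD)$. For $z\in[D]$, parse $H(z)$ as a *tag* and a *pad* in $\mathbb Z_J$, where $J$ is the least power of two that is at least $4n$.

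We use the following fact about the symmetric geometric distribution, whose mass at $j\in\mathbb Z$ is proportional to $e^{-\epsilon|j|}$. It is the law of the difference of two independent negative binomial variables of shape $1$ (see [BBGN20]). Shapes add under independent sums. Call the corresponding difference with shape $2/k$ a *noise share*. A sum of at least $k/2$ shares is a symmetric geometric variable plus independent noise. A sum of $k$ shares has variance $O(1/\epsilon^2)$.

The protocol is as follows.

1. The aggregator announces a uniformly random set of $k$ parties.
2. Each of them selects every $z\in[D]$ independently with probability $\beta$. It queries the selected points and publishes their tags in sorted order. A party that selects more than $W/k$ points withdraws instead.
3. For every tag published by exactly two parties, the party with the smaller index adds the pad to its input and the other subtracts it. Each party also adds a noise share and publishes the result modulo $J$.
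4. The aggregator adds the reports and takes the representative nearest $k/2$. It multiplies by $n/k$ and clips to $[0,n]$.

*Accuracy.* A party selects $\beta D=W/(2k)\ge C\lambda/2$ points on average. For large $C$, a Chernoff bound shows that some party withdraws with probability at most $\delta/(10n^2)$. Tags of length $O(\log(nQ/\delta))$ are all distinct except with the same probability. These two events add $O(1)$ to the mean squared error.

Otherwise the pads cancel. Decoding modulo $J$ is exact when the total noise has magnitude below $J/4$, and in all other cases it is off from the sample sum by at most $J$. So the decoded value always differs from the sample sum by at most four times the magnitude of the noise. Including the sampling error, the root mean squared error is
$$O\Big(\frac{n}{k\epsilon}+\mathbf 1[k<n]\,\frac{n}{\sqrt k}\Big).\tag{4}$$

*Privacy.* We show that the protocol without withdrawals is $(\epsilon,\delta/2)$-private. Withdrawals then add at most $(1+e)\delta/10$.

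Fix a coalition. Except with probability $3\delta/10$, the tags are distinct, the coalition selects at most $W$ points, and at least $k/2$ sampled parties are outside the coalition. The last condition follows from Hoeffding's inequality. Call these sampled parties *honest*.

The *record* of a point consists of its tag, its pad and the set of parties that select it. Condition on the sample and on the coalition's selections. The records of the remaining points are independent and identically distributed, and the messages depend on them only through their multiset. Each new query among these points therefore returns a uniformly random unseen record. So we may simulate the adversary by giving it the first $Q$ of these records, together with the records of the coalition's points. At least $D-W-Q\ge D/2$ records remain unseen.

Join two honest parties if they are the only selectors of an unseen point. Consider a cut of the honest parties whose smaller side has $a$ members. Since $k\beta\le1/8$, an unseen point gives an edge across this cut with probability at least $ak\beta^2/8$. Hence this graph is disconnected with probability at most
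$$\sum_{a\ge1}n^ae^{-ak\beta^2D/16}=\sum_{a\ge1}n^ae^{-aW^2/(256kQ)}\le\delta/10 .$$

Condition on a sample, selections and tags for which none of these failures occurs. Their law does not depend on the inputs. Fix a spanning tree and reveal all pads other than those of its edges. The tree's pads make the honest reports uniform subject to their sum. The view therefore depends on the honest inputs only through their sum plus at least $k/2$ noise shares, which is $\epsilon$-private.

*Parameters.* For (a), take $k=n$ in (4). For (b), let $K_0=W^2/(Q\lambda^2)$. If $K_0\le\max\{n\epsilon^2,n\delta\}$, use the better naive scheme. Otherwise, if $K_0<2C^2$, output $0$. In the remaining case take $k=\lfloor K_0\lambda/C\rfloor$, so that $C\lambda\le k\le n$ and $k=\Omega(K_0)$. Since $K_0\ge n\epsilon^2\ge1/\epsilon^2$, the bound (4) is $O(n/\sqrt{K_0})$. □
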